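# Optimal Model-Free Row Selection with Matrix Normal Predictors of Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations are needed to select an active row of a centered $p\times q$ matrix normal predictor when the link and both covariance factors are unknown. The response may depend in any fixed way on a fixed number of rows, through a fixed number of unknown column directions. We assume that $p\le q$, that the column covariance has condition number at most $L$, and that the target row is not nearly collinear with the others. Up to constants depending on the link and these bounds, the minimax sample size is given by a max–min formula over spectral measures and trees of inverse moments. One selector attains it for every such link and every $L$. It controls the familywise error in finite samples for all response distributions and covariance factors. For $L>1$, ignorance of the column covariance costs only a constant factor for every link if and only if $p^3\log p\gtrsim q$. Below this boundary, adding inactive rows can reduce the sample size by a power of $q$. For a quadratic plus a linear term and bounded $p$, the optimal exponent of $q$ runs through $2/3,4/5,6/7,\dots$, with jumps located by Chebyshev polynomials.

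**Keywords:** Dimension folding; Matrix normal distribution; Minimax sample size; Model-free variable selection; Sign test

## 1 Introduction

An electroencephalogram is a matrix whose rows are channels and whose columns are time points. The data analyzed by Li and Dong (2020) have $p=64$ channels, $q=256$ time points and $n=122$ subjects, so a single row has more entries than there are observations. One wants to know which rows matter for a response, without specifying how they matter or how the entries are correlated.

Li, Kim and Altman (2010) introduced dimension folding to reduce such predictors without a link function. Building on Cook (2004) and Yu, Dong and Zhu (2016), Li and Dong (2020) proposed a trace statistic for each row and proved that a ratio criterion selects the active rows consistently. Their theory keeps $p$ and $q$ fixed and excludes symmetric links, and they name consistent selection in high dimensions as an open problem. Their statistic also inverts an estimate of the column covariance $V$. Accurate estimation of an unstructured $V$ requires $np\gtrsim q$ (Franks et al., 2021).

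Two other lines of work are close to ours. In linear regression on $q$ isotropic predictors, a signal can be detected and its strength estimated from order $\sqrt q$ observations (Ingster, Tsybakov and Verzelen, 2010; Dicker, 2014). Kong and Valiant (2018) showed that $o(q)$ observations still suffice to estimate the explained variance to fixed accuracy under unknown covariance, and they proved corresponding lower bounds. For nonlinear links, Troiani et al. (2024) and Damian, Lee and Bruna (2025) showed how inverse moments reveal index directions one after another. These results concern estimation with known covariance and $n\gtrsim q$, and their lower bounds apply to restricted classes of algorithms.

In this article, we find the order of the minimax sample size for row selection with both covariance factors unknown. The result covers every fixed link in the folding model of Section 2, with $p\le q$, a well-conditioned $V$, and a target row of nondegenerate residual variance. The lower bound applies to all selectors. The answer has a feature specific to matrix predictors: an unknown $V$ can hide an active row, and inactive rows help to uncover it because they share the same $V$.

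Several ideas are borrowed. Repeated multiplication by sample covariances, and its connection with polynomial approximation, come from Kong and Valiant (2018). Tree polynomials are familiar from message passing (Bayati, Lelarge and Montanari, 2015). Exact tests based on the predictor distribution follow Candès et al. (2018) and Huang and Janson (2020), and our projection step adapts Lei and Bickel (2021). The lower bound uses the cavity method (Talagrand, 2011).

Section 2 gives the framework. Section 3 develops the selector and states the main theorems. Section 4 evaluates the cost of not knowing $V$, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 The General Framework

We observe $n$ independent copies of $(X,Y)$, where $Y\in\mathbb R$ and $X\sim N_{p,q}(0,U,V)$. Thus $\mathrm{Cov}(X_{jk},X_{j'k'})=U_{jj'}V_{kk'}$ with $U$ and $V$ positive definite. Write $X_j$ for row $j$ and $X_{-j}$ for the other rows. Row $j$ is *inactive* if
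$$H_j:\quad Y\perp\!\!\!\perp X\mid X_{-j}$$
holds. The residual $R_j=X_j-U_{j,-j}U_{-j,-j}^{-1}X_{-j}$ has covariance $U_{j|-j}V$, where $U_{j|-j}$ is the Schur complement. Under $H_j$, it is independent of $(X_{-j},Y)$.

A *link* is a joint law of $(Y,Z)$ with $Z\sim N_{a,d}(0,\Sigma,I_d)$ in which all $a$ rows of $Z$ are active. It need not be smooth, and $Y$ may be discrete or noiseless. The *folding model* states that
$$Y\perp\!\!\!\perp X\mid X_A\Phi,\qquad (Y,X_A\Phi)\overset{d}{=}(Y,Z),\qquad U_{A,A}=\Sigma,\qquad \Phi^TV\Phi=I_d, \tag{1}$$
for unknown distinct rows $A=(j_1,\dots,j_a)$ and an unknown $\Phi\in\mathbb R^{q\times d}$. We study the target row $j=j_1$, which by relabeling can be any active row.

Fix a link, $L\ge1$ and $c_0\in(0,1]$. For $a<p\le q$, let $\mathcal M(p,q)$ consist of all models (1) with
$$I_q\preceq V\preceq LI_q,\qquad \pi_j:=U_{j|-j}/\Sigma_{1|-1}\ge c_0. \tag{2}$$
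Our selector is scale invariant, so for it the first condition only bounds the condition number. No sparsity is imposed on $\Phi$, $U$ or $V$.

Let $n^*_L(p,q)$ be the least $n$ for which some selector $\hat A$ satisfies
$$\Pr(j\in\hat A\subseteq A)\ge3/4\quad\text{throughout }\mathcal M(p,q).$$
In this definition the selector may know the link, $L$ and $c_0$. Constants, including those in $\lesssim$ and $\asymp$, may depend on these three objects and on a level $\alpha$, but not on $n,p,q$. The norm $\|\cdot\|$ is Euclidean or Frobenius.

## 3 Procedures to Recover the Active Rows

### 3.1 Population Level Development

Let $Z'$ be a copy of $Z$ independent of $(Y,Z)$, and put $\tilde Z=Z+\mathrm iZ'$. For rational $y$ and labels $l=(l_1,\dots,l_k)\in\{1,\dots,a\}^k$, define the real tensor
$$\Psi_l(y)=E\{1(Y\le y)\,\tilde Z_{l_1}\otimes\cdots\otimes\tilde Z_{l_k}\}\in(\mathbb R^d)^{\otimes k}.$$
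Averaging over $Z'$ turns these products into Hermite polynomials of $Z$. When $l$ contains the label 1, define $\Psi_l^\circ(y)$ in the same way, with $\tilde Z_1$ replaced by $\tilde Z_1-\Sigma_{1,-1}\Sigma_{-1,-1}^{-1}\tilde Z_{-1}$.

The complex form is useful because a second observation $X'$ supplies $\tilde X=X+\mathrm iX'$ without knowledge of $U$ or $V$.

**Proposition 1.** *Under (1),*
$$E\{1(Y\le y)\,\tilde X_{j_{l_1}}\otimes\cdots\otimes\tilde X_{j_{l_k}}\}=(V\Phi)^{\otimes k}\Psi_l(y).$$
*If the label 1 occurs $k_1\ge1$ times and $\tilde X_j$ is replaced by $R_j+\mathrm iR_j'$, the right side becomes $\pi_j^{k_1}(V\Phi)^{\otimes k}\Psi_l^\circ(y)$. At least one $\Psi^\circ_l(y)$ is nonzero.*

A *spectral measure* is a measure $\nu$ on $[1,L]$ with positive semidefinite $d\times d$ values and total mass $I_d$. Put
$$G_s(\nu)=\int\lambda^{s+1}\,\nu(d\lambda),\qquad s=0,1,\dots.$$
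A model in $\mathcal M(p,q)$ has spectral measure $\nu(\cdot)=\Phi^TV\,1_{(\cdot)}(V)\,\Phi$, for which $G_s=(V\Phi)^TV^s(V\Phi)$.

By a *tree* we mean a finite rooted tree with at least one edge and the following decorations. Each vertex has a rational threshold $y$. Each edge has an integer *delay* $s\ge0$, and a label in $\{1,\dots,a\}$ at each of its two ends. The label 1 must occur at the root.

Place $\Psi^\circ_l(y)$ at the root and $\Psi_l(y)$ at every other vertex, where $l$ lists the labels at that vertex. Contract along each edge with its matrix $G_s(\nu)$. The resulting number is the *value* of the tree at $\nu$. A tree has *type* $(K,S)$ if it has $K$ edges and total delay $S$. The trace statistic of Li and Dong (2020) contracts two first inverse moments, and so corresponds to a single edge.

The sample size associated with type $(K,S)$ is
$$n_{K,S}=\max\left\{(q^K\log p)^{\frac1{K+1}},\ \left(\frac{q^{K+S}\log p}{p^S}\right)^{\frac1{K+S+1}}\right\}.$$
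It is the solution $x$ of
$$x\,(x/q)^K\min(1,xp/q)^S=\log p. \tag{3}$$
Finally, with the convention $\inf\emptyset=q$, define
$$\bar n(p,q)=\sup_\nu\ \inf\{n_{K,S}:\text{some tree of type }(K,S)\text{ has nonzero value at }\nu\}. \tag{4}$$

### 3.2 Sign Test for an Individual Row

The test of $H_j$ takes a threshold $y$, rows $l_1,\dots,l_k\in\{1,\dots,p\}$ among which $j$ occurs, and fixed vectors $u_1,\dots,u_k\in\mathbb R^q$. It uses $M$ disjoint groups of $m$ pairs of observations. Only the first response of each pair is used.

**ST.1** Within a group, stack row $l$ of the first members into $\mathbf X_l\in\mathbb R^{m\times q}$, and row $l$ of the second members into $\mathbf X_l'$. Let $Q$ project $\mathbb R^{m\times q}$ onto the orthogonal complement of $\{\mathbf X_l,\mathbf X_l':l\ne j\}$. Put $\tilde{\mathbf X}_j=Q\mathbf X_j+\mathrm iQ\mathbf X_j'$, and $\tilde{\mathbf X}_l=\mathbf X_l+\mathrm i\mathbf X_l'$ for $l\ne j$.

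**ST.2** In each group, compute
$$\hat t=\operatorname{Re}\frac1m\sum_{h=1}^m1(Y^{(h)}\le y)\prod_{t=1}^k(\tilde{\mathbf X}_{l_t}u_t)_h.$$

**ST.3** Reject if at least $3M/4$ of these values are positive, or at least $3M/4$ are negative.

**Proposition 2.** *Suppose $X\sim N_{p,q}(0,U,V)$. Under $H_j$, the rejection probability is at most $2e^{-M/8}$.*

### 3.3 Tree Selector for the Active Row Set

A *shape* is either a tree with its labels erased, or a pair $(k,y)$ with $k\ge1$ and $y$ rational. Fix an enumeration $b=1,2,\dots$ of the shapes.

A *probe* of a tree shape assigns a row in $\{1,\dots,p\}$ to each end of each edge and names one row at the root to be tested. A probe of shape $(k,y)$ consists of $k$ rows, a tested row among them, and $k$ vectors from a fixed $1/2$-net of the unit sphere with at most $5^q$ points. Let $N_b$ be the number of probes of shape $b$.

**TS.1** For a tree probe of type $(K,S)$, split the first half of the sample into $K+S+1$ equal blocks of pairs. From one block, compute $\hat U=\sum XX^T$.

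**TS.2** Work from the leaves to the root. Consider a nonroot vertex with threshold $y$, row $l_0$ toward its parent, and rows $l_t$ toward children that send vectors $\hat u_t$. On a new block, average
$$\operatorname{Re}\Big\{1(Y\le y)\,\tilde X_{l_0}^T\prod_t(\tilde X_{l_t}\hat u_t)\Big\}.$$
If the parent edge has delay $s$, multiply the result $s$ times by the average of $X^T\hat U^{+}X$, using a new block each time. Here $+$ denotes the pseudoinverse. Send the resulting vector to the parent.

**TS.3** For each probe of shape $b$, run the sign test on the second half of the sample with
$$M_b=\lceil32\log(2^{b+1}N_b/\alpha)\rceil$$
equal groups. Use the vectors received by the root, or the net vectors. Let $\hat A$ be the set of rows rejected by some probe.

A shape is skipped if its blocks or groups would be empty, so only finitely many shapes are used. The only input is $\alpha\in(0,1)$.

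**Theorem 1.** *Suppose $X\sim N_{p,q}(0,U,V)$. For all $n,p,q,U,V$ and every conditional law of $Y$ given $X$, the probability that $\hat A$ contains an inactive row is at most $\alpha$.*

**Theorem 2.** *Fix the link, $L$, $c_0$ and $\alpha$. There is $C$ such that, if $a<p\le q$ and $n\ge C\bar n(p,q)$, then $\Pr(j\in\hat A)\ge1-\alpha$ throughout $\mathcal M(p,q)$.*

If every active row satisfies (2), it follows that $\Pr(\hat A=A)\ge1-(a+1)\alpha$ once $n$ exceeds the largest of the corresponding bounds. No selector improves on the order in Theorem 2.

**Theorem 3.** *Fix the link, $L$ and $c_0$. Uniformly over $a<p\le q$,*
$$n_L^*(p,q)\asymp\bar n(p,q).$$

Transposing $X$ gives the corresponding results for columns, with the roles of $(p,U)$ and $(q,V)$ exchanged.

## 4 The Cost of an Unknown Column Covariance

If $V$ is known, whitening reduces the problem to $L=1$. Let $K_0\in\{1,2,\dots,\infty\}$ be the least number of edges of a tree with nonzero value when all $G_s=I_d$. Then $n_1^*\asymp(q^{K_0}\log p)^{1/(K_0+1)}$, read as $q$ when $K_0=\infty$. The next result shows how different the answer can be when $V$ is unknown.

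**Proposition 3.** *Let $a=d=2$, $\Sigma=I_2$ and*
$$Y=(Z_1v_1)^2+Z_2v_2+\varepsilon,$$
*where $\varepsilon$ is independent standard normal and $v_1,v_2$ are unit vectors. Suppose $\gamma=v_1^Tv_2$ satisfies $0<|\gamma|<1$. For $L>1$, let $s$ be the largest nonnegative integer with*
$$|\gamma|\,T_s\!\left(\frac{L+1}{L-1}\right)\le1,$$
*where $T_s$ is the Chebyshev polynomial of the first kind. Then, for $3\le p\le q$,*
$$n_L^*(p,q)\asymp(q^2\log p)^{1/3}\,\max\left\{1,\frac q{p^3\log p}\right\}^{\frac{2s}{6s+9}}.$$

The target row enters symmetrically here, which is the case excluded by Li and Dong (2020). For bounded $p$, the order is $q^{(2s+2)/(2s+3)}$. With $L=9$, the values $\gamma=9/10,\,1/2,\,1/3$ give $q^{2/3}$, $q^{4/5}$ and $q^{6/7}$. Adding inactive rows until $p=q^{1/3}$ brings all three to $q^{2/3}(\log q)^{1/3}$. The same boundary serves for all links.

**Corollary 1.** *Fix $L>1$ and a sequence of dimensions with $3\le p\le q$. The relation $n_L^*\asymp n_1^*$ holds for every fixed link with $a<p$ if and only if $p^3\log p\gtrsim q$. For links with $K_0\in\{1,\infty\}$ or $d=1$, it holds without this condition.*

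## 5 Concluding Remarks

Formula (4) gives the order of the sample size for row selection under (1) and (2), including regimes in which $V$ cannot be estimated. When $K_0<\infty$, the proof shows that this order is $o(q)$ and that finitely many tree shapes, depending on the link and $L$, attain it. Restricted to those shapes, the selector runs in polynomial time. The unrestricted selector does not, since net probes take exponential time.

The constants depend on the link and may be large, and we make no claim about performance at the size of the EEG study. Normality is used for both validity and optimality. Sharp constants, growing $a$ or $d$, unbounded $L$, and optimality for $p>q$ are not treated.

## Appendix: Proofs

We repeatedly use the following fact (Davidson and Szarek, 2001). For $N\le m$, the singular values of an $N\times m$ standard Gaussian matrix lie in $\sqrt m\pm(\sqrt N+t)$ with probability at least $1-2e^{-t^2/2}$.

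### A.1 Proofs of Propositions 1 and 2 and Theorem 1

Take $Z=X_A\Phi$. The regression of $X_{j_l}$ on $Z$ is $Z_l\Phi^TV$. That of $R_j$ is
$$\pi_j(Z_1-\Sigma_{1,-1}\Sigma_{-1,-1}^{-1}Z_{-1})\Phi^TV.$$
The complexified remainders are independent of $(Y,\tilde Z)$, and their joint law is invariant under multiplication by $e^{\mathrm i\theta}$. Every term containing a remainder therefore has mean zero, which proves both identities. If all $\Psi_l^\circ(y)$ vanished, the Hermite expansion of $\Pr(Y\le y\mid Z)$ would involve only $Z_{-1}$ for every rational $y$. Row 1 would then be inactive. This proves Proposition 1.

In ST.1, $\tilde{\mathbf X}_j=Q(\mathbf R+\mathrm i\mathbf R')$, where $\mathbf R,\mathbf R'$ stack the residuals. Under $H_j$, these are independent, identically distributed centered Gaussian matrices, given the other rows and the responses. Suppose $j$ occurs $k_1$ times. Multiplying $\mathbf R+\mathrm i\mathbf R'$ by $e^{\mathrm i\pi/k_1}$ preserves its law and reverses the sign of $\hat t$. The $M$ statistics are thus independent and symmetric, and Hoeffding's inequality gives Proposition 2.

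Conditionally on the first half of the sample, a probe of shape $b$ falsely rejects with probability at most $\alpha2^{-b}/N_b$. Summing over probes proves Theorem 1. ∎

### A.2 Reduction to Finitely Many Trees and Measures

By (3), $n_{K,S}$ is nondecreasing in each index, and
$$n_{K,S}\le n_{K+S,0}\le q,\qquad n_{K,S}\le\max(n_{K,0},q/p).$$

**Lemma 1.** *Suppose $K_0<\infty$. There are $c>0$, a finite set $\mathcal T$ of trees and a finite set $\mathcal V$ of finitely supported spectral measures such that, for all $a<p\le q$:*

1. *at every $\nu$, some tree in $\mathcal T$ has absolute value at least $c$ and satisfies $n_{K,S}\le\bar n$;*
2. *a member of $\mathcal V$ attains the supremum in (4);*
3. *$n_{K_0,0}\le\bar n\le\max(n_{K_0,0},q/p)$.*

*Proof.* Polynomials without constant term approximate 1 uniformly on $[1,L]$. Hence a fixed finite combination of the $G_s(\nu)$ approximates $I_d$ as closely as desired, uniformly in $\nu$. By continuity and multilinearity, there is $S_0$ such that every $\nu$ has a nonzero tree with $K_0$ edges and total delay at most $S_0$. Together with the point mass at 1, this proves part 3. It also shows that trees with more than $K_1=K_0+S_0$ edges do not affect (4).

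For $K\le K_1$, let $s_K(\nu)\in\{0,1,\dots,\infty\}$ be the least total delay of a nonzero tree with at most $K$ edges. Let $\mathcal S$ be the set of vectors $\sigma$ with $\sigma\le s(\nu)$ coordinatewise for some $\nu$. The spectral measures are weakly compact, and $\{\nu:s(\nu)\ge\sigma\}$ is closed. So $\sigma\in\mathcal S$ whenever all finite vectors below $\sigma$ are in $\mathcal S$.

By Dickson's lemma, the finite vectors outside $\mathcal S$ have finitely many minimal elements. Let $S_1$ exceed all their coordinates. A member of $\mathcal S$ then stays in $\mathcal S$ when every coordinate that is at least $S_1$ is raised to $\infty$. Thus a finite subset $\mathcal S_0$ dominates $\mathcal S$, and
$$\bar n=\max_{\sigma\in\mathcal S_0}\ \min_{K:\sigma_K<\infty}n_{K,\sigma_K}.$$

Given $\nu$, take $\sigma\in\mathcal S_0$ above $s(\nu)$. For each finite $\sigma_K$, take a nonzero tree with at most $K$ edges and total delay at most $\sigma_K$. These values stay away from zero near $\nu$, so a finite subcover proves part 1.

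Given $\sigma\in\mathcal S_0$, take $\nu$ with $s(\nu)\ge\sigma$, and let $\mathcal G$ be the span of all $G_s(\nu)$. By polynomial approximation, the density $d\nu/d\operatorname{tr}\nu$ lies in $\mathcal G$ almost everywhere. Richter's (1957) theorem states that the integrals of finitely many integrable functions are reproduced by a positive measure with finitely many atoms, which may be taken in any set of full measure. It gives a finitely supported spectral measure $\nu'$ with values in $\mathcal G$ and the same $G_0,\dots,G_{S_1}$.

These moments give $s_K(\nu')\ge\sigma_K$ when $\sigma_K$ is finite. When $\sigma_K=\infty$, every tree with at most $K$ edges vanishes for all edge matrices in $\mathcal G$, by multilinearity. Hence $s(\nu')\ge\sigma$, which proves part 2. ∎

### A.3 Proof of Theorem 2

**The sign test.** Consider rows in $A$ and fixed vectors $u_t$. Let $\hat t_0$ be the statistic in ST.2 with $\mathbf R+\mathrm i\mathbf R'$ in place of $\tilde{\mathbf X}_j$. By Proposition 1, its mean is
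$$\mu(u)=\pi_j^{k_1}\Psi_l^\circ(y)(\Phi^TVu_1,\dots,\Phi^TVu_k),$$
and its variance is at most $C\prod_t\|u_t\|^2/m$.

After the other rows are whitened, the range of $I-Q$ is spanned by $2(p-1)$ independent matrices $\mathbf W_l\sim N_{m,q}(0,I,V)$. Since $p\le q$, their Gram matrix is at least $(mq/4)I$ with probability at least $0.99$, once $m$ exceeds a constant. On that event,
$$E\big[\|\{(I-Q)\mathbf R\}u\|^2\mid\mathbf W\big]\le\frac C{mq}\sum_l\|\mathbf W_lu\|^2.$$
The right side has mean at most $C\|u\|^2$. The same holds for $\mathbf R'$.

Expand $\hat t-\hat t_0$. Each term is $m^{-1}$ times a sum over $h$ of a product with at least one projection error. With probability as close to one as desired, the coordinatewise product of the errors has norm $O(1)$, and that of the other factors has norm $O(\sqrt m)$, when all $\|u_t\|=1$. By Cauchy–Schwarz and Chebyshev's inequality,
$$\Pr\Big\{|\hat t-\mu(u)|\le Cm^{-1/2}\prod_t\|u_t\|\Big\}\ge7/8.$$
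If $|\mu(u)|$ exceeds this error bound, the test rejects with probability at least $1-e^{-M_b/32}\ge1-\alpha/4$.

**The case $K_0=\infty$.** Here $\bar n=q$. Take a nonzero $\Psi_l^\circ(y)$. Since $\|\Phi\|_{op}\le1$ and $\Phi^TV\Phi=I$, the maximum of $|\mu|$ over unit vectors is bounded below. Passing to the net, one argument at a time, loses at most a factor $2^k$. Since $M_b\lesssim q$, a sample of size $Cq$ suffices.

**The case $K_0<\infty$.** Take the tree from Lemma 1(1), with its correct rows. Its blocks contain $m_0\asymp n$ pairs. Except with probability $2e^{-cm_0q}$, the matrix $U^{1/2}\hat U^{-1}U^{1/2}$ has bounded condition number. Condition on such a $\hat U$.

Divide each average of $X^T\hat U^{-1}X$ by $\operatorname{tr}(\hat U^{-1}U)$, which changes no sign. The resulting matrix $\hat V$ satisfies
$$E\hat V=V,\qquad\|\mathrm{Cov}(\hat Vu)\|_{op}\le C\|u\|^2/(m_0p).$$
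For a vector $\hat u$ built from $k$ vertices and $s$ multiplications, put
$$\kappa=(1+q/m_0)^k\{1+q/(m_0p)\}^s.$$
We claim that $E\hat u$ is the corresponding population contraction, which is bounded, and that
$$\|\mathrm{Cov}(\hat u)\|_{op}\le C\kappa/(q+m_0),\qquad E\|\hat u\|^2\le C\kappa. \tag{5}$$

The mean follows from Proposition 1 and independence of the blocks. The second bound in (5) follows from the first, which we prove by induction. At a vertex, the expected conditional covariance has operator norm at most $C\prod_t\kappa_t/m_0$, where the $\kappa_t$ belong to the children. The conditional mean is a bounded multilinear function of the independent $d$-vectors $\Phi^TV\hat u_t$, so it contributes at most $C\prod_t\kappa_t/(q+m_0)$. A multiplication applied to a vector with parameter $\kappa'$ gives at most $C\kappa'/(m_0p)+C\kappa'/(q+m_0)$. In both cases (5) follows.

Now let $\kappa$ correspond to $(K,S)$. The same argument shows that $\mu(\hat u)$ has variance at most $C\kappa/m_0$ and mean $\pi_j^{k_1}$ times the value of the tree. Also $E\prod_t\|\hat u_t\|^2\le C\kappa$. By (3), $n/(\kappa\log p)$ is as large as desired when $n\ge C\bar n$ with $C$ large. Hence, with probability at least $1-3\alpha/4$,
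$$|\mu(\hat u)|\ge c,\qquad\prod_t\|\hat u_t\|^2\le C\kappa.$$
The test groups have $m\asymp n/\log p$ pairs, so the bound for the sign test completes the proof. ∎

### A.4 Proof of Theorem 3

Theorems 1 and 2 with $\alpha=1/8$ give the upper bound. For the lower bound, we place $\nu$ on a few random eigenvectors of $V$ and bound the information about the position of the target row.

**Step 1. The prior.** Fix a finitely supported $\nu=\sum_b\nu_b\delta_{\lambda_b}$. Let $\Lambda=\bigoplus_b\lambda_bI_d$, of order $D$, and let $J$ stack the matrices $\nu_b^{1/2}$. Draw a uniform orthonormal frame $\Theta\in\mathbb R^{q\times D}$ and put
$$V=I+\Theta(\Lambda-I)\Theta^T,\qquad\Phi=\Theta\Lambda^{-1/2}J,\qquad F=\Lambda^{1/2}J.$$
Then $\Phi^TV\Phi=I$ and $F^T\Lambda^sF=G_s(\nu)$.

Fix the positions of the $a-1$ other active rows. Call the remaining $p'=p-a+1\ge2$ rows *candidates*. Given the fixed rows, let the candidates be independent, each with the conditional law that $\Sigma$ prescribes for the target row. Making any one candidate the target gives a member of $\mathcal M(p,q)$ with $\pi_j=1$.

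Whiten the fixed rows and replace the candidates by their standardized residuals. The tensors $\Psi$ and $\Psi^\circ$ are replaced by linear combinations of tensors of the same kind, so no new type acquires a nonzero tree. We may therefore assume $U=I$ and $\Sigma=I$.

An observation now consists of one *labeled unit*, the active rows with their response, and $p-a$ *unlabeled units*, each a single row. For a unit with predictor $X$, put $\xi=X\Theta$. The rows of $\xi$ are independent $N(0,\Lambda)$, the pair $(\xi,Y)$ is independent of $\Theta$, and
$$X=\xi\Theta^T+W(I-\Theta\Theta^T) \tag{6}$$
with $W$ independent standard Gaussian.

Put $\eta_1=n/q$ and $\eta_2=np/q$. If $\Lambda=I$, the unlabeled units are independent of everything else, and we may instead delete them and take $\eta_2=\eta_1$. Let $\omega$ be the largest $\eta_1^K\eta_2^S$ over trees with nonzero value at $\nu$, or zero if there are none.

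All moment orders below are bounded by a number $r_0$ depending only on the link and $\nu$. We choose $\delta>0$ small in terms of $r_0$, and then assume $\eta_2$ small in terms of $\delta$.

**Step 2. The posterior of the frame.** Let $\mathcal D$ be any collection of at most $\eta_1q$ labeled and $\eta_2q$ unlabeled units. Stack its $N$ rows into $\mathbf X$, and put $\boldsymbol\xi=\mathbf X\Theta$. The projection of $\Theta$ on the row space of $\mathbf X$ is $B=\mathbf X^+\boldsymbol\xi$. By rotation invariance, given $(\mathcal D,B)$,
$$\Theta=B+O(I-B^TB)^{1/2}, \tag{7}$$
where $O$ is a uniform frame in the orthogonal complement, of dimension $m=q-N$.

By (6) and a chi-square bound, $\|\mathbf X^+\|_{op}^2\le4/q$ and $\|B\|\le\delta$ except with probability $Ce^{-cq}$. Define
$$B^\circ=B\,1(\|B\|\le\delta),\qquad\bar B=E(B^\circ\mid\mathcal D),\qquad\zeta=\|\mathrm{Cov}(\operatorname{vec}B^\circ\mid\mathcal D)\|.$$
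Since $\|B\|^2\le D$ always, the identity $B=\mathbf X^+\boldsymbol\xi$ gives
$$E\zeta^2\lesssim q^{-1}+\eta_2^2\max_{u\ne u'}E\|\mathrm{Cov}(\xi_u,\xi_{u'}\mid\mathcal D)\|^2, \tag{8}$$
where $u,u'$ range over units. With Jensen's inequality it also gives, for any orthogonal projection $\Pi$ of $\mathbb R^D$ and $r\ge1$,
$$E\|\bar B\Pi\|^{2r}\lesssim q^{-1}+\sum_{\tau=1}^2\eta_\tau^r\,E\|E(\xi_{(\tau)}\Pi\mid\mathcal D)\|^{2r}. \tag{9}$$
Here $\xi_{(1)}$ and $\xi_{(2)}$ belong to a labeled and an unlabeled unit of $\mathcal D$. Terms for absent units are omitted.

**Step 3. Adding new units.** Fix $\mathcal D$ and add one or two new units, with stacked predictor $X\in\mathbb R^{b\times q}$, coordinates $\xi$, and responses $Y$ if any. Let $P$ denote probability given $\mathcal D$. Under the reference law $P_0$, let $(\xi,Y)$ keep its distribution and let $X$ be independent standard Gaussian. Write $\|\cdot\|_r$ and $\|\cdot\|_{r,P}$ for norms under $P_0$ and $P$.

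Let $H_k(z)=E(z+\mathrm iW)^{\otimes k}$ be the standard Hermite tensor. Hypercontractivity (Janson, 1997) and Gaussian moment bounds give, for any fixed tensor $t$,
$$\|\langle H_k(X),t\rangle\|_r\le C^k\sqrt{k!}\,\|t\|,\qquad\|H_k(\xi)\|_r\le C^k\sqrt{k!}. \tag{10}$$
Let $m_B(x,z)$ be the $N_{b,D}(xB,I,I-B^TB)$ density at $z$, divided by the standard normal density. Mehler's formula is
$$m_B(X,\xi)=\sum_{k\ge0}\frac1{k!}\langle H_k(X),B^{\otimes k}H_k(\xi)\rangle, \tag{11}$$
where $B$ acts on column indices. For $\|B\|\le\delta$, the series converges in $L^r(P_0)$ by (10), and directly from the definition,
$$|\log m_B(X,\xi)|\le C\delta(1+\|\xi\|^2+\|XB/\delta\|^2). \tag{12}$$

Put $\bar\rho=m_{\bar B}(X,\xi)$ and $\bar f=E_0(\bar\rho\mid X,Y)$. For a monomial $\varphi(\xi)$ of degree at most two, put
$$\hat\varphi=E(\varphi\mid\mathcal D,X,Y),\qquad\bar\varphi=E_0(\varphi\bar\rho\mid X,Y)/\bar f.$$

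**Lemma 2.** *Under $P$, the triple $(X,\xi,Y)$ has a density $\rho(X,\xi)$ with respect to $P_0$, and the function $\rho$ does not depend on the law of $Y$ given $\xi$. There are a function $0\le\rho_1\le\rho$ and a bounded $\mathcal D$-measurable $\Delta$, with $E\Delta^2\lesssim E\zeta^2+q^{-1}$, such that*
$$\|\rho_1-\bar\rho\|_r\lesssim\Delta,\qquad E_0(\rho-\rho_1)\lesssim\Delta^2, \tag{13}$$
$$\|\hat\varphi-\bar\varphi\|_{r,P}\lesssim\Delta,\qquad\|\bar\varphi\|_{r,P}\lesssim\|\bar\varphi\|_{2r}+\Delta\lesssim1. \tag{14}$$

*Proof.* Let $\Gamma$ be the Gram matrix of the rows of $X$ after projection off the row space of $\mathbf X$. Let $g=(\xi-XB)(I-B^TB)^{-1/2}$, which equals $XO$ under $P$.

A $b\times D$ block $t$ of a uniform orthogonal matrix of order $m\ge b+D$ has density
$$c_m\det(I-t^Tt)^{(m-b-D-1)/2}\quad\text{on }t^Tt\prec I$$
(Eaton, 1989, Chapter 7). Stirling's formula gives $c_m=(m/2\pi)^{bD/2}\{1+O(m^{-1})\}$. By (6), the law of $X$ given $\xi$ is the same as when $\Lambda=I$. Applying (7) and Bayes' formula in that case shows that $\rho$ is the posterior average over $B$ of $m_B\sigma_B$, where, on its support,
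$$\sigma_B=\{1+O(m^{-1})\}\det(\Gamma/m)^{-D/2}\det(I-g^T\Gamma^{-1}g)^{(m-b-D-1)/2}e^{\|g\|^2/2}.$$

Put $h=(\|\Gamma/m-I\|+m^{-1/2})(1+\|g\|^2)$. Taylor expansion gives $|\sigma_B-1|\le Ch$ when $h\le1/4$. On $\|B\|\le\delta$, every fixed moment norm of $h$ is $O(q^{-1/2})$ under $P_0$. The same is true under $P$, because $V-I$ has bounded norm and rank.

Let $\mathcal E=\{\|B\|\le\delta,\ h\le1/4\}$ and $\beta=P(\mathcal E^c)$. Then $E\beta$ decays faster than any power of $q$. Define $\rho_1$ as the posterior average of $m_B\sigma_B1_{\mathcal E}$, and put
$$\Delta=\zeta+q^{-1/2}+\beta^{1/(2r_0)}.$$
We have $E_0(\rho-\rho_1)=\beta$. By (12), $\rho_1$ differs from the posterior average of $m_{B^\circ}$ by $O(q^{-1/2}+\beta)$ in $L^r(P_0)$.

Let $\tilde B,\tilde B'$ be independent posterior copies of $B^\circ-\bar B$. For $s\ge2$,
$$\|E(\tilde B^{\otimes s}\mid\mathcal D)\|^2=E(\langle\tilde B,\tilde B'\rangle^s\mid\mathcal D)\le(2\delta)^{2s-4}\zeta^2.$$
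Terms linear in $\tilde B$ have mean zero, so for $k\ge2$,
$$\|E(B^{\circ\otimes k}\mid\mathcal D)-\bar B^{\otimes k}\|\le2^k(2\delta)^{k-2}\zeta.$$
Summing in (11) with (10) proves (13).

By (12) and Jensen's inequality, $\bar\rho$ and $1/\bar f$ have bounded $P_0$-moments, and
$$|\bar\varphi|\le e^{2C\delta(1+\|X\bar B/\delta\|^2)}\,E(|\varphi|e^{C\delta\|\xi\|^2}\mid Y)\,E(e^{C\delta\|\xi\|^2}\mid Y).$$
So $\bar\varphi$ has bounded moments under both laws. Also $\hat\varphi$ has bounded $P$-moments.

Put $f_1=E_0(\rho_1\mid X,Y)$ and use $E_0\{(\varphi-\bar\varphi)\bar\rho\mid X,Y\}=0$. Treating the cases $f_1\ge\bar f/2$ and $f_1<\bar f/2$ separately gives
$$|\hat\varphi-\bar\varphi|\le\frac{2E_0(|\varphi-\bar\varphi|\,|\rho_1-\bar\rho|\mid X,Y)}{\bar f}+2|\hat\varphi-\bar\varphi|\frac{|f_1-\bar f|}{\bar f}+E(|\varphi-\bar\varphi|1_{\mathcal E^c}\mid\mathcal D,X,Y).$$
On $\mathcal E$, the law $P$ has density $\rho_1$, which is bounded in $L^2(P_0)$. Hölder's inequality and (13) therefore bound the $L^r$ norm of the first two terms there by $C\Delta$. The last term and the event $\mathcal E^c$ contribute $O(\beta^{1/(2r)})$. Splitting $\bar\varphi$ over $\mathcal E$ and $\mathcal E^c$ in the same way completes (14). ∎

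For two new units, $\bar\rho$ factorizes. Hence $\overline{\varphi\varphi'}=\bar\varphi\,\bar\varphi'$ when $\varphi$ and $\varphi'$ are coordinates of different units. By (14), their posterior covariance has mean square $O(E\Delta^2)$.

Apply this to the collection in (8) with two units removed. Taking maxima over all allowed collections gives
$$\max E\zeta^2\le C/q+C\eta_2^2\max E\zeta^2.$$
Since $\eta_2$ is small, uniformly over collections,
$$E\Delta^2\lesssim q^{-1}. \tag{15}$$

**Step 4. Weights of directions.** Define weighted *messages* in $\mathbb R^D$ recursively by two rules:

- If $u_1,\dots,u_k$ are messages, with $k\ge0$, then so is $F\,\Psi_l(y)(\cdot,F^Tu_1,\dots,F^Tu_k)$. Its weight is $\eta_1$ times the product of their weights.
- If $u$ is a message, then so is $\Lambda u$. Its weight is $\eta_2$ times that of $u$.

Contracting $F^{\otimes k}\Psi_l^\circ(y)$ with $k$ messages gives the value of a tree. This value is zero if the product of the weights exceeds $\omega$.

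Choose an orthonormal basis $e_1,\dots,e_D$ and numbers $\eta_1\ge w_1\ge\cdots\ge w_D\ge0$ such that, for every $w>0$, the messages of weight at least $w$ span the same space as $\{e_i:w_i\ge w\}$. Finitely many messages span all messages. So there is $k_0\ge1$, independent of $\eta_1$ and $\eta_2$, such that every nonzero $w_i$, and $\omega$ if nonzero, is at least $\eta_1^{k_0}$.

In this basis, the following two rules hold.

(a) For a unit of kind $\tau\in\{1,2\}$, an entry of $E\{H_{k+1}(\xi)\mid Y\}$ with column indices $(i,i_1,\dots,i_k)$ vanishes unless $w_i\ge\eta_\tau\prod_tw_{i_t}$.

(b) For a labeled unit, let $\xi'$ be $\xi$ with its first row independently redrawn. An entry of $E\{H_k(\xi)-H_k(\xi')\mid Y\}$ with column indices $(i_1,\dots,i_k)$ vanishes unless $\prod_tw_{i_t}\le\omega$.

To prove them, compare coefficients in
$$e^{\langle t,\xi\rangle-\|t\|^2/2}=e^{\langle t,\xi\rangle-\langle t,t\Lambda\rangle/2}\,e^{\langle t,t(\Lambda-I)\rangle/2}.$$
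As in Proposition 1, this writes $E\{1(Y\le y)H_k(\xi)\}$ as a sum over partial pairings of the indices. Each pair carries $I\otimes(\Lambda-I)$. The unpaired indices carry some $\Psi_l(y)$, with $F$ applied to each index. For an unlabeled unit, only complete pairings occur.

If $i$ is paired with $i_t$ in a nonzero term, the second message rule gives $w_i\ge\eta_2w_{i_t}$. If $i$ is unpaired, the first rule applies to the other unpaired indices. All weights are at most one and $\eta_1\le\eta_2$, so (a) follows. Replacing $\xi$ by $\xi'$ removes exactly the terms with an unpaired label 1. These carry $\Psi^\circ_l(y)$, which proves (b).

**Step 5. The posterior mean obeys the weights.** Let $\Pi_i$ project onto the span of $e_i,\dots,e_D$, and put $\chi_i=\|\bar B\Pi_i\|\le\delta$. We prove by induction on $i$ that, uniformly over collections,
$$E\chi_i^{2r}\lesssim w_i^r+q^{-1},\qquad1\le r\le2k_0^{2(D+1-i)}. \tag{16}$$
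Since $\chi_i$ is nonincreasing, it suffices to go as far as the first index of weight zero.

Let $M_i(w)$ be the largest product $\prod_t\chi_{i_t}$ over tuples of length at most $k_0$ with all $i_t<i$ and $\prod_tw_{i_t}\le w$. The empty product is one, and the maximum over no tuples is zero. For a nonempty tuple, write $w_{i_t}=\eta_1^{\theta_t}$ with $1\le\theta_t\le k_0$, and put $\theta=\sum_t\theta_t$. Then
$$\prod_t\chi_{i_t}\le\max_t\chi_{i_t}^{\theta/\theta_t},\qquad1\le\theta/\theta_t\le k_0^2.$$
The induction hypothesis therefore gives
$$EM_i(w)^{2r}\lesssim w^r+q^{-1}. \tag{17}$$

Add one unit of kind $\tau$. Multiply (11), at $\bar B$, by a coordinate $\langle\xi,e\rangle$ whose column index is at least $i$. Use the Hermite recurrence
$$\langle\xi,e\rangle H_k(\xi)=H_{k+1}(\xi)(e,\cdot)+k\operatorname{Sym}\{e\otimes H_{k-1}(\xi)\},$$
and take $E_0(\cdot\mid X,Y)$. By (10), the second terms contribute at most $\sum_{k\ge1}C^k\chi_i\delta^{k-1}\lesssim\chi_i$ in norm.

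Among the first terms, the column tuple $(i_1,\dots,i_k)$ contributes at most $C^{k+1}\prod_t\chi_{i_t}$. Tuples containing an index at least $i$ again total $O(\chi_i)$. By (a), the remaining tuples vanish unless $\prod_tw_{i_t}\le w_i/\eta_\tau$. None survives if $w_i=0$. If $w_i>0$, the first $k_0$ entries of a longer tuple already satisfy this inequality, and its other factors are at most $\delta$.

Summing the geometric series and dividing by $\bar f$, whose inverse has bounded moments, we obtain
$$\big\|E_0(\xi\Pi_i\bar\rho\mid X,Y)/\bar f\big\|_{4r}\lesssim\chi_i+M_i(w_i/\eta_\tau).$$
Now apply (14), (15) and (17) to the collection in (9) with one unit removed. This gives
$$\max E\chi_i^{2r}\le C\eta_2^r\max E\chi_i^{2r}+Cw_i^r+C/q.$$
Absorbing the first term proves (16).

**Step 6. An active row against an inactive row.** Add one labeled unit and put $f=E_0(\rho\mid X,Y)$. Define $f',f_1',\bar f'$ like $f,f_1,\bar f$, with $\xi'$ in place of $\xi$. Then $f$ is the density of $(X,Y)$ given $\mathcal D$. The density $f'$ describes the case in which $Y$ is generated from an unobserved copy of the target row.

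Let $i_0$ be the first index of weight zero. If there is none, put $i_0=D+1$ and $\chi_{i_0}=0$. Rule (b) and the summation in Step 5 give
$$\chi:=\|\bar f-\bar f'\|_8\lesssim M_{i_0}(\omega)+\chi_{i_0}.$$
By (16) and (17),
$$E\chi^2\lesssim\omega+q^{-1},\qquad E\chi^4\lesssim\omega^2+q^{-1}.$$

By (13),
$$E_0\big(\sqrt f-\sqrt{\bar f}\big)^2\le2E_0(f-f_1)+2E_0\{(f_1-\bar f)^2/\bar f\}\lesssim\Delta^2.$$
The same holds with primes, and $E_0(\sqrt{\bar f}-\sqrt{\bar f'})^2\lesssim\chi^2$.

Moreover, $f_1\le4f_1'$ unless
$$|f_1-\bar f|>\bar f/4,\qquad|f_1'-\bar f'|>\bar f'/4,\qquad\text{or}\qquad|\bar f-\bar f'|>\bar f'.$$
Markov's and Hölder's inequalities therefore give $E_0(f-4f')_+\lesssim\Delta^2+\chi^4$. Averaging over $\mathcal D$ yields
$$EE_0(\sqrt f-\sqrt{f'})^2\lesssim\omega+q^{-1},\qquad EE_0(f-4f')_+\lesssim\omega^2+q^{-1}. \tag{18}$$

**Step 7. Locating the target row.** Let $\mathbb P_j$ be the law of the sample, averaged over $\Theta$, when candidate $j$ is the target. Let $\mathbb Q$ be the law when the targets $\sigma_1,\dots,\sigma_n$ of the $n$ observations are independent and uniform among the candidates.

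Permuting candidates separately within observations preserves $\mathbb Q$. So the divergence from $\mathbb Q$ is the same for every fixed value of $\sigma$. The chain rule and independence of the $\sigma_h$ now give
$$\mathrm{KL}(\mathbb P_j\|\mathbb Q)=I(\sigma;\text{data})\le n\,I(\sigma_n;\text{data}\mid\sigma_1,\dots,\sigma_{n-1}). \tag{19}$$

Fix $\sigma_1,\dots,\sigma_{n-1}$. Let $g_l$ be the density of the data when $\sigma_n=l$, and let $g_0$ be the density when the last response uses an unobserved target row. The last information in (19) is $\int\mathrm{Ent}(g)$, where
$$\mathrm{Ent}(u)=\operatorname{avg}_l\,u_l\log(u_l/\operatorname{avg}u).$$
This functional is convex and homogeneous, hence subadditive. It is at most $\operatorname{avg}(u_l-t)^2/t$ for every $t>0$, and at most $(\log p)\operatorname{avg}u$. Splitting $g_l=\min(g_l,4g_0)+(g_l-4g_0)_+$ gives
$$\mathrm{Ent}(g)\le\operatorname{avg}_l\big\{9(\sqrt{g_l}-\sqrt{g_0})^2+(g_l-4g_0)_+\log p\big\}.$$

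For each $l$, let $\mathcal D$ be all the data except the response, the fixed rows and row $l$ of the last observation. The pair $(\mathcal D,\Theta)$ has the same law under $g_l$ and $g_0$, so (18) applies. Hence
$$\mathrm{KL}(\mathbb P_j\|\mathbb Q)\le C\{n\omega+(n\omega^2+n/q)\log p\}. \tag{20}$$

Suppose $1\le n\le\epsilon\bar n$ for a small constant $\epsilon$. We choose $\nu$ as follows.

- If $K_0<\infty$ and $\bar n\le q/p$, take $\nu$ from Lemma 1(2).
- Otherwise, the point mass at 1 attains (4). This is immediate if $K_0=\infty$ and follows from Lemma 1(3) if not. Take $\Lambda=I$ and $\eta_2=\eta_1$.

In both cases $\eta_2\le\epsilon$, and (3) gives $n\omega\le\epsilon\log p$. Only finitely many measures occur, so the constants are uniform. Since also $\omega\le n/q$, we have $\omega^2\le(\log p)/q$. Therefore
$$n\omega^2\le\epsilon(\log p)^{3/2}q^{-1/2}\lesssim\epsilon,$$
and (20) is at most $C\epsilon\log p$.

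The events that a selector chooses $j$ and no other candidate are disjoint. One of them has $\mathbb Q$-probability at most $1/p'\le1/2$. If the selector succeeds throughout $\mathcal M(p,q)$, this event has $\mathbb P_j$-probability at least $3/4$. Data processing then gives
$$\mathrm{KL}(\mathbb P_j\|\mathbb Q)\ge c\log p'\ge c'\log p,$$
a contradiction for small $\epsilon$. Success is also impossible with $n=0$. Thus $n_L^*\ge\epsilon\bar n$. ∎

### A.5 Proofs of Proposition 3 and Corollary 1

For the link of Proposition 3, $\Psi_l(y)$ is a multiple of $v_{l_1}\otimes\cdots\otimes v_{l_k}$. It vanishes unless the label 1 occurs an even number of times. By monotonicity, $\Psi_{(2)}(y)$ and $\Psi_{(1,1)}(y)$ are nonzero.

In a nonzero tree, at least two edges have label 1 at the root. Follow either edge away from the root. If its other end also has label 1, parity supplies a further edge starting with label 1. Each of the two paths must therefore reach an edge with different labels at its ends.

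Such an edge, with delay $t$, contributes the factor $v_1^TG_tv_2$. Let $t(\nu)$ be the first $t$ for which this factor is nonzero. Every nonzero tree has $K\ge2$ and $S\ge2t(\nu)$, and a root with two leaves attains both bounds. It remains to show that $\max_\nu t(\nu)=s$.

The signed measure $\mu=v_1^T\nu v_2$ has mass $\gamma$ and total variation at most one. If $t(\nu)\ge t$, its moments of orders $1,\dots,t$ vanish. Integrating $T_t\{(L+1-2\lambda)/(L-1)\}$ against $\mu$ gives
$$|\gamma|\,T_t\{(L+1)/(L-1)\}\le1.$$
Hence $t(\nu)\le s$.

Conversely, suppose $s\ge1$. Let $\lambda_0,\dots,\lambda_s$ be the Chebyshev extremal points of $[1,L]$, and let $c_i$ be the Lagrange weights that evaluate polynomials of degree at most $s$ at zero. Their signs alternate, so
$$\sum_i|c_i|=T_s\{(L+1)/(L-1)\}.$$
Put $\mu_i=\gamma c_i$ and $h=1-\sum_i|\mu_i|\ge0$. The vectors
$$\big((\sqrt{|\mu_i|})_i,\ \sqrt h,\ 0\big),\qquad\big((\operatorname{sgn}(\mu_i)\sqrt{|\mu_i|})_i,\ 0,\ \sqrt h\big)$$
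have unit length and inner product $\gamma$. They are therefore $Jv_1$ and $Jv_2$ for an isometry $J$. With $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_s,1,1)$, the measure $\nu=J^T1_{(\cdot)}(\Lambda)J$ has $t(\nu)\ge s$. Thus $\bar n=n_{2,2s}$, and Theorem 3 gives Proposition 3.

For Corollary 1, consider first the three special cases. If $K_0=\infty$, both orders are $q$. If $d=1$, the $G_s$ are positive scalars and do not affect which trees vanish. If $K_0=1$, some vector $u=\Psi^\circ_{(1)}(y)$ is nonzero. Then $u^TG_0u>0$ is a linear combination of values of trees of type $(1,0)$, so $\bar n=n_{1,0}$.

Now let $2\le K_0<\infty$. The condition $p^3\log p\gtrsim q$ gives $q/p\lesssim n_{2,0}\le n_{K_0,0}$, and Lemma 1(3) yields $n_L^*\asymp n_1^*$. If the condition fails, apply Proposition 3 with $\gamma=(L-1)/(L+1)$, for which $s=1$. The ratio $n_L^*/n_1^*$ is then unbounded. ∎
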